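# Learning for Steganography: How Much Entropy of a DNF Formula Can Be Learned without False Positives?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning unrestricted DNF formulas from positive samples without false positives takes exponentially many samples. For hiding messages, however, what counts is the logarithm of the size of the hypothesis. We determine asymptotically which fraction of the entropy of a $k$-term DNF formula can be learned from $N$ samples without false positives. It is the solution $\beta$ of $k^{\gamma(\beta)}=\log N$, where $\gamma$ is Rossman's shrinkage exponent. Polynomially many samples give the fraction $(1+o(1))\ln\ln N/(2\log_2 k)$, and $2^{\sqrt k}$ samples give $\sqrt5-2$. A single monomial attains the bound, and no hypothesis of any form does better.

## 1 Introduction

A steganographer has to produce documents that carry a message and could also have come from an innocent source. If she knows the source only through a sampling oracle, the number of samples she needs is exponential in the number of bits per document [4]. Liśkiewicz, Reischuk and Wölfel [12] therefore assumed that the set $C$ of legal documents has a short description, such as a decision tree or a DNF formula. The steganographer first learns a hypothesis $H$ and then embeds messages into elements of $H$. She sees only positive samples. Since a single illegal document may expose her, she wants $H\subseteq C$.

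Learning theory asks in addition that $H$ contain most of $C$. But a set $H$ can carry $\log|H|$ bits per document, so a hypothesis of size $\sqrt{|C|}$ misses almost everything and still keeps half of the capacity. This suggests a different question: *how large can $\log|H|/\log|C|$ be made with $N$ positive samples, if $H$ is to contain no false positive?*

**Learning without False Positives: Known Results.** One-sided learning in the distribution-free setting was studied by Natarajan [14]. Ernst, Liśkiewicz and Reischuk [5] (see also [11]) gave a proper learner for $k$-term DNF formulas under $q$-bounded distributions. It has no false positives and is efficient for fixed $k$. They also showed that $n$-term DNF formulas require exponentially many samples. That bound concerns hypotheses covering a constant part of $C$ and leaves our question open.

De, Diakonikolas and Servedio [3] learn a sampler for a DNF formula in quasi-polynomial time, but it may produce false positives of small total probability. Reliable learning [9] and recent work on proper positive-only learning [1] likewise bound the mass of false positives. A conflict between validity and breadth also appears in language generation [8,10], for countable families of infinite languages. We know of no earlier work that determines the learnable fraction of the entropy for DNF formulas.

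**Our Contribution.** The answer is given by the function

$$\gamma(\beta)=\log\frac{1+\beta}{1-\beta}\Big/\log\frac{2}{1-\beta},$$

which Rossman [15], building on Lovett, Wu and Zhang [13], obtained as an exponent for the shrinkage of DNF formulas under random restrictions. Define $\beta^*=\beta^*(N,k)$ by

$$k^{\gamma(\beta^*)}=\log N. \tag{1}$$

For sample sizes from polynomial to subexponential, we show that the learnable fraction is $(1\pm o(1))\beta^*$. Table 1 lists some values.

The learner (Theorem 1) combines Occam's razor with Rossman's theorem. The main work lies in the matching impossibility result (Theorem 2). We construct CNF formulas that have almost no solutions and yet remain satisfiable under random restrictions. Read-once formulas, the usual candidates, lose a factor of 2 when $\beta^*$ is small. Our formulas have layers of growing size, and a bias in one layer forces a bias in the next. A second argument shows that arbitrary sets avoid the solutions of such a formula no better than subcubes do.

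In [5] the inclusion $H\subseteq C$ must hold with certainty, whereas we require it with probability $1-o(1)$. Without this change the question is trivial for $k\ge n$: the cube minus any one point is an $n$-term DNF concept, so a learner that never errs can only return its samples.

**Table 1.** Fraction of the entropy that is learnable from uniform positive samples without false positives, up to a factor $1\pm o(1)$.

| Concept class | Samples | Fraction |
|---|---|---|
| $k$-term DNF, $k=n^{\Theta(1)}$ | $n^c$, $c$ a large constant | $\ln\ln n/(2\log k)$ |
| $k$-term DNF, $k=n^{\Theta(1)}$ | $2^{\log^c n}$, $c>1$ | $c\ln\ln n/(2\log k)$ |
| $k$-term DNF, $n=k^{10}$ | $2^{\sqrt k}$ | $\sqrt5-2$ |
| $k$-term DNF, $n=k^{10}$ | $2^{k^\theta}$, $0<\theta<1$ | $\gamma^{-1}(\theta)$ |
| decision trees of size $n^{\Theta(1)}$ | $n^{O(1/\varepsilon)}$ | at least $1-\varepsilon$ |

## 2 Preliminaries

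We write $\log$ for the binary logarithm. For a formula $\varphi$ on $n$ variables, $\mathtt{sat}(\varphi)$ is its set of satisfying assignments. Its *entropy* is $\eta(\varphi)=\log|\mathtt{sat}(\varphi)|$ and its *density* is $2^{-n}|\mathtt{sat}(\varphi)|$. A $k$-term DNF formula has at most $k$ monomials. A distribution is *$q$-bounded* if the probabilities of any two points in its support differ by a factor of at most $q$. A learner knows $n$ and $k$ and receives $N$ independent samples from a distribution $D$ with support $C=\mathtt{sat}(\varphi)$.

A random restriction $\rho\sim\mathcal R_\beta$ independently leaves each variable free with probability $\beta$ and otherwise fixes it to a uniform bit. Free variables are called *stars*. The probability that a restricted formula $\psi|_\rho$ is satisfiable is nondecreasing in $\beta$.

**Lemma 1** (Rossman [15, Theorem 3])**.** *If $f$ has a $k$-term DNF formula and $\rho\sim\mathcal R_\beta$, then the expected minimum number of monomials in a DNF formula for $f|_\rho$ is at most $(k+1)^{\gamma(\beta)}$.*

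The next fact is standard (compare [5, Lemma 4]).

**Lemma 2.** *A $d$-term DNF formula that is not a tautology is false on at least a $2^{-d}$ fraction of all assignments.*

*Proof.* Take a falsifying assignment and keep one false literal of each monomial fixed. □

Throughout, $\varepsilon\in(0,1)$ and $\theta_0\in(0,1)$ are constants, $k\to\infty$, and $n,q,N$ depend on $k$. We always assume

$$N\ge k\qquad\text{and}\qquad\log N\le k^{\theta_0}.$$

"With high probability" (w.h.p.) means with probability $1-o(1)$.

The function $\gamma$ is an increasing continuous bijection of $[0,1)$, and $\gamma(\beta)/\beta\to2/\ln2$ as $\beta\to0$. Hence $\beta^*$ stays bounded away from 1, $\beta^*\log k\to\infty$, and

$$\beta^*=(1+o(1))\,\frac{\ln\log N}{2\log k}\qquad\text{whenever }\beta^*\to0. \tag{2}$$

## 3 Learning Entropy from Positive Samples

**Learning a Large Implicant.** The learner first finds a large monomial with few false positives. It cannot locate these, so it removes them by fixing variables at random.

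> **Algorithm 1.** Input: $N$ positive samples and a parameter $\beta$.
> 1. Among the $k$-term DNF formulas satisfied by all samples, choose $\varphi'$ with the fewest satisfying assignments. Let $M$ be a monomial of $\varphi'$ with the most satisfying assignments.
> 2. Draw $\rho\sim\mathcal R_\beta$ on the variables not occurring in $M$.
> 3. Output the monomial $M'$ consisting of $M$ and the literals made true by $\rho$.

**Theorem 1.** *Let $N\ge(knq)^8$ and $\beta=(1-\varepsilon/2)\beta^*$. For every $k$-term DNF formula $\varphi$ with $\eta(\varphi)\ge\log^2k$ and every $q$-bounded distribution with support $\mathtt{sat}(\varphi)$, the output of Algorithm 1 w.h.p. satisfies*

$$\mathtt{sat}(M')\subseteq\mathtt{sat}(\varphi)\qquad\text{and}\qquad\eta(M')\ge(1-\varepsilon)\,\beta^*\,\eta(\varphi).$$

*For the uniform distribution, the same can be achieved in time $N^{O(\log nk)}$.*

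**Correctness Proof.** We begin with the first step.

**Lemma 3.** *If $N\ge(knq)^8$, then w.h.p. $|\mathtt{sat}(M)|\ge|C|/(3k)$ and at most an $N^{-1/6}$ fraction of $\mathtt{sat}(M)$ lies outside $C$. For $q=1$, such a monomial can be found w.h.p. in time $N^{O(\log nk)}$.*

*Proof.* Let $C'=\mathtt{sat}(\varphi')$. There are at most $4^{nk}$ concepts, so the Occam argument [2] gives $D(C\setminus C')\le N^{-1/2}$ except with probability $4^{nk}e^{-\sqrt N}$. Each point of $C$ has probability at least $1/(q|C|)$, and $|C'|\le|C|$. Therefore

$$|C'\setminus C|\le|C\setminus C'|\le qN^{-1/2}|C|.$$

It follows that $|\mathtt{sat}(M)|\ge|C'|/k\ge|C|/(3k)$. The fraction outside $C$ is at most $3kqN^{-1/2}\le N^{-1/6}$.

For $q=1$ we generate candidates from tuples of samples, as in [3]. For every tuple of $\lceil\log nk\rceil+1$ samples, take the monomial of their common literals. The largest monomial of $\varphi$ has probability at least $1/k$, and w.h.p. it is obtained from the first samples that satisfy it. By Hoeffding's inequality, w.h.p. the empirical frequencies of all $3^n$ monomials are accurate to within $N^{-1/3}$.

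Among the candidates of frequency at least $1/(2k)$, choose one maximizing frequency divided by $|\mathtt{sat}(M)|$. Up to a factor $1\pm O(kN^{-1/3})$, this quotient is $1/|C|$ times the fraction of $\mathtt{sat}(M)$ inside $C$. So for the chosen monomial that fraction is at least $1-O(kN^{-1/3})\ge1-N^{-1/6}$. Its probability is at least $1/(3k)$, which gives the size bound. □

*Proof of Theorem 1.* Let $M$ be as in Lemma 3, and let $f$ be $\varphi$ restricted to $\mathtt{sat}(M)$. The ratio $\gamma((1-\varepsilon/2)x)/\gamma(x)$ is continuous and less than 1 on $(0,\gamma^{-1}(\theta_0)]$, and it tends to $1-\varepsilon/2$ at 0. Thus (1) gives $k^{\gamma(\beta)}\le(\log N)^{1-c}$ for a constant $c>0$.

Put $d=(\log N)/12$. By Lemma 1 and Markov's inequality, w.h.p. $f|_\rho$ has a DNF formula with at most $d$ monomials. The expected density of $\neg f|_\rho$ equals the density of $\neg f$, which is at most $2^{-2d}$. So w.h.p. the density of $\neg f|_\rho$ is below $2^{-d}$. When both events occur, $f|_\rho$ is a tautology by Lemma 2.

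Finally, $\eta(M')$ is binomially distributed with mean at least $\beta(\eta(\varphi)-\log3k)=(1-o(1))\beta\eta(\varphi)$. This tends to infinity, so Chebyshev's inequality completes the proof. □

Decision trees behave quite differently.

**Proposition 1.** *In Theorem 1, suppose also that $\varphi$ has a decision tree with at most $k$ leaves and that $N\ge k^{48/\varepsilon}$. Then Algorithm 1 with $\beta=1-\varepsilon/2$ w.h.p. outputs a monomial without false positives and with entropy at least $(1-\varepsilon)\eta(\varphi)$.*

*Proof.* The set $\mathtt{sat}(M)\setminus C$ is a union of at most $k$ subcubes. By Lemma 3, w.h.p. each has codimension at least $(\log N)/6$ in $\mathtt{sat}(M)$. Each then meets $\mathtt{sat}(M')$ with probability at most $(1-\varepsilon/4)^{(\log N)/6}\le k^{-2}$. The entropy bound follows as before. □

**A Matching Negative Result.** For DNF formulas, neither more time nor a richer hypothesis space improves on Theorem 1.

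**Theorem 2.** *Let $\log N\le n^{1/10}$. Consider any randomized learner that receives $N$ uniform positive samples and outputs an arbitrary set $H\subseteq\{0,1\}^n$. There is a $k$-term DNF formula $\varphi$ with $\eta(\varphi)\ge n-1$ such that*

$$\Pr\big[\,H\subseteq\mathtt{sat}(\varphi)\ \text{ and }\ \log|H|\ge(1+\varepsilon)\beta^*n\,\big]=o(1).$$

The target will be the negation of a CNF formula $\psi$. Its density must be too small for $N$ samples to reveal it, and its solutions must meet almost every large subcube. Write

$$p=\frac{1+\beta}2,\qquad\bar p=\frac{1-\beta}2,\qquad r=p/\bar p.$$

Almost $\bar p^{-u}$ disjoint clauses of length $u$ remain satisfiable under $\mathcal R_\beta$, but their density is still $2^{-O((1-\beta)^{-u})}$. The next lemma improves the base $1/(1-\beta)$ to nearly $r$. This is what we need, since $k=\bar p^{-u}$ gives $r^u=k^{\gamma(\beta)}$.

**Lemma 4.** *Fix $\beta,\zeta\in(0,1)$. For all large $u$ there is a CNF formula $\psi$ with at most $\bar p^{-u}$ clauses of length $u$, on at most $r^u$ variables, such that*

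1. *the density of $\psi$ is at most $2^{-r^{(1-\zeta)u}}$, and*
2. *for $\rho\sim\mathcal R_\beta$, the formula $\psi|_\rho$ is satisfiable with probability tending to 1 as $u\to\infty$.*

*Proof.* In this proof all asymptotics refer to $u$.

*Parameters.* Choose the following constants in order.

- Take $\alpha\in(0,\beta/2)$ so small that $a=p-\alpha$ satisfies $(a/\bar p)^{1-2\alpha}>r^{1-\zeta}$. Put $\bar a=1-a=\bar p+\alpha$, and note that $a>1/2$.
- Take an integer $J\ge1/\alpha$ with $(a/\bar a)^{1/J}\le(\bar a/\bar p)^\alpha$. Put $I=\lfloor(1-\alpha)J\rfloor$.
- Take $\sigma>0$ so small that the numbers $\tau_j=(6/\alpha)^{j+1}\sigma$, for $-1\le j\le I$, are all at most $(a-1/2)/2$.
- Take an integer $t$ with $e^{-\sigma t}<\bar p$.

Let $m=\lceil(e^\sigma\bar p)^{-u}\rceil$. For $0\le j\le I$ define

$$b_j=j\lfloor u/J\rfloor,\qquad h_j=u-b_j,\qquad V_j=m\,a^{b_j}\bar a^{h_j},\qquad n_j=\lceil e^{\sigma u}V_j\rceil.$$

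Then $h_j\ge\alpha u$ and $(\bar a/\bar p)^u\le n_0\le\dots\le n_I=O((a/\bar p)^u)$. The choice of $J$ gives $V_j/V_{j-1}\le(\bar a/\bar p)^{h_j}$, that is,

$$m\,a^{b_j}\,\bar p^{\,h_j}\le V_{j-1}\qquad(1\le j\le I). \tag{3}$$

*The formula.* Take disjoint layers of variables $Y_0,\dots,Y_I$ with $|Y_j|=n_j$. For each $j$, draw $m$ independent clauses of *type $j$*,

$$(y_1\wedge\dots\wedge y_{b_j})\ \rightarrow\ (z_1\vee\dots\vee z_{h_j}).$$

The *body* $\{y_i\}$ is a uniform $b_j$-subset of $Y_{j-1}$, and the *head* $\{z_i\}$ is an independent uniform $h_j$-subset of $Y_j$. Clauses of type 0 have an empty body. For large $u$, the numbers of clauses and variables are within the claimed bounds.

All layers have size exponential in $u$. In the estimates below, drawing without replacement, or changing constant relative frequencies by $e^{-\Omega(u)}$, therefore affects the probabilities for one clause only by a factor $1+o(1)$.

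*Density.* We claim that w.h.p. every solution of $\psi$ has at least an $a-\tau_j$ fraction of ones in $Y_j$, for all $j$.

Fix an assignment to $Y_{j-1}\cup Y_j$ that meets this bound on $Y_{j-1}$ and violates it on $Y_j$. (For $j=0$, consider $Y_0$ only.) A clause of type $j$ is false under it with probability at least

$$\tfrac12(a-\tau_{j-1})^{b_j}(\bar a+\tau_j)^{h_j}\ \ge\ \tfrac12\,a^{b_j}\bar a^{h_j}\,e^{-4\tau_{j-1}u+\alpha\tau_ju}\ \ge\ \tfrac12\,a^{b_j}\bar a^{h_j}\,e^{2\sigma u}.$$

Here we used $1-\tau/a\ge e^{-4\tau}$ and $1+\tau/\bar a\ge e^\tau$ for $0\le\tau\le1/4$. So the assignment satisfies all clauses of type $j$ with probability at most

$$\exp(-e^{2\sigma u}V_j/2)\le\exp(-e^{\sigma u}n_j/4).$$

There are at most $4^{n_j}$ such assignments. A union bound and induction on $j$ prove the claim.

Since $a-\tau_I>1/2$, Hoeffding's inequality now bounds the density by $2^{-\Omega(n_I)}$. Moreover $n_I\ge(a/\bar p)^{b_I}$ and $b_I\ge(1-2\alpha)u-J$. By the choice of $\alpha$, property 1 holds w.h.p.

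*Satisfiability.* Draw $\rho$ before the clauses. Independently give each star the initial value 0 with probability $\alpha/\beta$, and 1 otherwise. The four kinds of variables then have these probabilities:

| fixed to 0 | fixed to 1 | star with value 0 | star with value 1 |
|---|---|---|---|
| $\bar p$ | $\bar p$ | $\alpha$ | $\beta-\alpha$ |

W.h.p. their relative frequencies in every layer are within $e^{-\Omega(u)}$ of these values. Fix such an outcome. Each layer then has an $a\pm e^{-\Omega(u)}$ fraction of ones.

Call a clause *dead* if $\rho$ fixes its whole head to 0, and *live* otherwise. We repair the assignment in two phases, changing only stars.

*Phase A: dead clauses.* Reveal which clauses are dead, and reveal their bodies. The expected number of dead clauses whose body has no fixed 0 and fewer than $t$ stars is at most $u^{O(1)}m\bar p^u=o(1)$. So w.h.p. there are none. In particular, no clause of type 0 is dead.

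Call a dead clause *endangered* if its body has no fixed 0 and fewer than $t$ stars of initial value 0. By (3), the expected number of endangered clauses of type $j\ge1$ is at most

$$u^{O(1)}\,m\,a^{b_j}\bar p^{\,h_j}\le u^{O(1)}V_{j-1}\le u^{O(1)}e^{-\sigma u}n_{j-1}.$$

Set all stars in the bodies of endangered clauses to 0. By Markov's inequality, w.h.p. this changes an $e^{-\Omega(u)}$ fraction of each layer. Now the body of every dead clause contains a fixed 0 or at least $t$ stars of value 0. In the latter case, designate $t$ of these stars as its *guards*.

*Phase B: live clauses.* For $j=0,\dots,I$ in turn, reveal the live clauses of type $j$. The current assignment depends only on what was revealed earlier. By induction, $Y_{j-1}$ and $Y_j$ both have an $a\pm e^{-\Omega(u)}$ fraction of ones.

The new clauses are independent. Each is conditioned only on being live, an event of probability $1-o(1)$. Hence the expected number of false ones is $O(V_j)$, and w.h.p. at most $uV_j$ are false.

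The head of each false live clause contains a star, and all its stars have value 0. Pick one of them uniformly for each such clause, and set all picked stars to 1. This satisfies every live clause of type $j$. It changes at most a $ue^{-\sigma u}$ fraction of $Y_j$, which maintains the induction. Neither $Y_{j-1}$ nor $Y_j$ is changed again.

It remains to check the guards in $Y_j$. Given which clauses are false, the picks are independent. By symmetry, each is uniform among the stars of $Y_j$ that had value 0 after Phase A, and there are at least $\alpha n_j/2$ of these. So the $t$ guards of a given dead clause are all picked with probability at most

$$\left(\frac{2uV_j}{\alpha n_j}\right)^t\le\left(\frac{2u\,e^{-\sigma u}}{\alpha}\right)^t=o(1/m),$$

by the choice of $t$. Thus w.h.p. every dead clause keeps a 0 in its body, and the final assignment satisfies $\psi|_\rho$.

The failure probability is $o(1)$ over $\psi$ and $\rho$ together. By Markov's inequality, all but an $o(1)$ fraction of the formulas have property 2. Some formula therefore has both properties. □

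Lemma 4 needs a constant $\beta$, while polynomial sample sizes lead to $\beta^*\to0$. The standard substitution of parities for variables covers this case without losing the leading constant.

**Lemma 5.** *Let $\varepsilon$ be sufficiently small in terms of $\theta_0$, and let $\beta=(1+\varepsilon/2)\beta^*$. For large $k$ there is a CNF formula $\psi$ with at most $k$ clauses, at most $\log^3N$ variables and density at most $N^{-2}$, such that $\psi|_\rho$ is w.h.p. satisfiable for $\rho\sim\mathcal R_\beta$.*

*Proof.* We take $\varepsilon$ so small that $\beta$ stays bounded away from 1 and $\gamma(\beta)\le2\gamma(\beta^*)$. It suffices to prove the claim along subsequences on which $\beta^*$ converges, say to $\beta_\infty$. Below, $\bar p_0$ and $r_0$ denote the values of $\bar p$ and $r$ at a constant $\beta_0$.

*Case $\beta_\infty>0$.* Put $\beta_0=(1+\varepsilon/4)\beta_\infty$, so that eventually $\beta_0\le\beta$. Choose $\zeta$ with $(1-\zeta)\gamma(\beta_0)>\gamma(\beta_\infty)$. Apply Lemma 4 to $\beta_0$ with $u=\lfloor\log k/\log(1/\bar p_0)\rfloor$. There are at most $k$ clauses and at most $r_0^u\le k^{\gamma(\beta_0)}\le\log^2N$ variables. Since $\log N=k^{\gamma(\beta_\infty)+o(1)}$, eventually

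$$r_0^{(1-\zeta)u}=\Omega\big(k^{(1-\zeta)\gamma(\beta_0)}\big)\ge2\log N.$$

*Case $\beta_\infty=0$.* For a constant $\beta_0\in(0,1/2]$ put

$$\lambda=\ln\frac1{1-\beta_0},\qquad s=\lceil\lambda/\beta\rceil,\qquad u=\Big\lfloor\frac{\log k}{s+1}\Big\rfloor.$$

Both $s$ and $u$ tend to infinity, and (2) gives

$$u\ln r_0=\Big(1+\frac\varepsilon2+o(1)\Big)\,\frac{\ln r_0}{2\lambda}\,\ln\log N.$$

The quotient $\ln r_0/(2\lambda)$ tends to 1 as $\beta_0\to0$. So we can fix $\beta_0$ and $\zeta$ such that eventually $r_0^{(1-\zeta)u}\ge2\log N$ and $r_0^u\le\log^2N$.

Take the formula of Lemma 4 for $\beta_0$, and replace each variable by the parity of its own block of $s$ new variables. The density is unchanged. Each clause becomes $2^{(s-1)u}$ clauses, so there are at most $4^u2^{(s-1)u}\le k$ in total. There are at most $s\log^2N\le\log^3N$ variables.

Under $\mathcal R_\beta$, each block independently contains a star with probability $1-(1-\beta)^s\ge\beta_0$. Its parity can then be chosen freely, and otherwise its parity is a uniform bit. Hence the restricted formula is w.h.p. satisfiable. □

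**From Subcubes to Arbitrary Hypotheses.** We now show that, seen through a few random coordinates, any large set offers as much freedom as a subcube of nearly the same size. Fixing a few coordinates to make a set regular is a familiar idea, used for instance in presampling [16].

**Lemma 6.** *Let $\psi$ have $w$ variables and be satisfiable under $\mathcal R_\beta$ with probability at least $1-\delta$. Let $T\ge1$ be an integer, and let $H\subseteq\{0,1\}^n$ satisfy $|H|>(2n+1)^{w(T+1)}2^{\beta n}$. Choose indices $i_1,\dots,i_w\in\{1,\dots,n\}$ and bits $c_1,\dots,c_w$ independently and uniformly. Then with probability at least $1-\delta-w/(\beta T)$, some $x\in H$ satisfies*

$$\psi(x_{i_1}\oplus c_1,\dots,x_{i_w}\oplus c_w).$$

*Proof.* For a partial assignment $\pi$, let $H_\pi$ be the set of its extensions in $H$. Call $\pi$ *feasible* if $H_\pi\ne\emptyset$, and let $F(\pi)$ be the set of coordinates that are not constant on $H_\pi$.

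As long as some feasible $\pi$ on at most $w(T+1)$ coordinates has $|H_\pi|<2^{\beta n}$, delete $H_\pi$ from $H$. There are at most $(2n+1)^{w(T+1)}$ such partial assignments, and each is used at most once. So $H$ stays nonempty. Afterwards, every feasible $\pi$ on at most $w(T+1)$ coordinates has $|F(\pi)|\ge\beta n$.

Start with the empty assignment. As long as a feasible extension by at most $w$ coordinates lowers $|F|$ by more than $n/T$, move to that extension. After fewer than $T$ moves we stop at some $\pi_0$. Put $F_0=F(\pi_0)$, so that $|F_0|\ge\beta n$.

Reveal all bits $c_v$, the set of $v$ with $i_v\in F_0$, and the indices outside $F_0$. Define a restriction of $\psi$ as follows. Variable $v$ is a star if $i_v\in F_0$. Otherwise it gets the constant value of $x_{i_v}\oplus c_v$ on $H_{\pi_0}$. This restriction has distribution $\mathcal R_{|F_0|/n}$. With probability at least $1-\delta$ it extends to a solution $y$ of $\psi$, and we fix one.

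The remaining indices are independent and uniform in $F_0$. Reveal them one by one. Starting from $\pi_0$, extend the current assignment $\pi$ each time by $x_{i_v}=y_v\oplus c_v$. The extension is feasible whenever $i_v\in F(\pi)$. The choice of $\pi_0$ ensures $|F_0\setminus F(\pi)|\le n/T$, so each step fails with probability at most $1/(\beta T)$. If no step fails, every element of the final set $H_\pi$ has the required property. □

*Proof of Theorem 2.* We may assume that $\varepsilon$ is small. Take $\beta$ and $\psi$ from Lemma 5, with $w\le\log^3N$ variables, and choose indices and bits as in Lemma 6. If the indices are distinct, let

$$\varphi(x)=\neg\psi(x_{i_1}\oplus c_1,\dots,x_{i_w}\oplus c_w).$$

Otherwise, which happens with probability at most $w^2/n=o(1)$, let $\varphi=1$. In both cases $\varphi$ is a $k$-term DNF formula of density at least $1-N^{-2}$.

For every such $\varphi$, a sequence of $N$ uniform positive samples is within statistical distance $1/N$ of $N$ uniform points of the cube. At a cost of $1/N$ in the success probability, we may therefore run the learner on uniform points. Its output $H$ is then independent of the indices and bits.

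Put $T=w\lceil\log N\rceil^2$. For large $k$ we have $\beta^*\ge1/\log k\ge1/\log N\ge n^{-1/10}$. Consequently

$$\frac{w}{\beta T}=o(1)\qquad\text{and}\qquad w(T+1)\log(2n+1)=O(n^{4/5}\log n)=o(\beta^*n).$$

So Lemma 6 applies to every $H$ with $\log|H|\ge(1+\varepsilon)\beta^*n$, and w.h.p. such a set contains a point outside $\mathtt{sat}(\varphi)$. The success probability is thus $o(1)$ on average over $\varphi$, and hence also for some fixed $\varphi$. □

## 4 Learning Codebooks for Steganography

Consider a channel whose distribution does not depend on the history, and an encoder that is trained once and then used indefinitely. From a random key $K$ and $N$ samples it computes a *codebook* $E:\{0,1\}^\ell\to\{0,1\}^n$. The decoder $SD$ is deterministic and sees only the key and the document.

Call the codebook *safe* if, for every message $\mu$, the document $E(\mu)$ is legal and $SD(K,E(\mu))=\mu$. A warden who checks legality never objects to a safe codebook, however many messages he chooses. Safety does not imply indistinguishability in the sense of [7]. It is, however, necessary for a correctly decodable codebook to withstand a warden who knows the channel and may ask for every message.

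**Theorem 3.** *Let $(knq)^8\le N\le2^{n^{1/10}}$, and consider $q$-bounded channels whose support is a $k$-term DNF concept.*

1. *For every $\eta\ge\log^2k$ there is a scheme with $\ell=\lfloor(1-\varepsilon)\beta^*\eta\rfloor$ that is w.h.p. safe on every such channel with at least $2^\eta$ legal documents.*
2. *For every scheme with $\ell\ge(1+\varepsilon)\beta^*n$ there is a uniform such channel, with at least $2^{n-1}$ legal documents, on which it is safe with probability $o(1)$.*

*Proof.* For the first part, apply Theorem 1 with $\varepsilon/2$. W.h.p. it gives a monomial $M'$ that contains only legal documents and has at least $\ell+\varepsilon\beta^*\eta/2$ free variables. As in wet paper coding [6], let $K$ be a uniform $\ell\times n$ matrix over $\mathrm{GF}(2)$, and put $SD(K,x)=Kx$. The columns of the free variables have rank $\ell$ except with probability at most $2^{-\varepsilon\beta^*\eta/2}=o(1)$. Then $Kx=\mu$ has a solution in $\mathtt{sat}(M')$ for every $\mu$.

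For the second part, the image of a safe codebook is a set of $2^\ell$ legal documents. Apply Theorem 2 to the learner that draws $K$, runs the encoder and outputs this image. □

## 5 Conclusions

The fraction of the entropy of a $k$-term DNF formula that can be learned from $N$ positive samples without false positives is $(1\pm o(1))\,\gamma^{-1}(\log\log N/\log k)$, in the range covered by Theorems 1 and 2. The result separates two of the channel families of [12]. With polynomially many samples, decision trees of polynomial size allow almost all of their entropy to be learned, whereas DNF formulas of polynomial size allow only a $\Theta(\log\log n/\log n)$ fraction in the worst case.

Our bounds concern samples. For polynomial $N$ and uniform distributions the learner takes quasi-polynomial time, and for general $q$ it uses exhaustive search. We have also not determined how the optimal fraction changes when the failure probability must tend to zero at a prescribed rate.
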